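# ONE-SIDED NORMALIZATION OF SPECTRAL FUNCTIONS OF SAMPLE COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

## Introduction

In the increasing dimension asymptotics (i.d.a.), the dimension $n$ of the observations grows in proportion to the sample size $N$. Serdobolskii [1, Section 6] showed that the usual quality functions of regularized procedures are then *normalizable*: up to a small remainder, they may be computed as if the population were normal with the same first two moments. For centered observations $x$ this is proved when the first of the parameters

$$M=\sup_{|e|=1}\mathbf E(e^Tx)^4,\qquad \nu=\sup_{\Omega\ge0,\ \|\Omega\|=1}\operatorname{var}(x^T\Omega x/n)$$

is bounded and the second is small. Concentration of quadratic forms also underlies later extensions of the Marchenko–Pastur law [2], [3]. It cannot simply be dropped, since a mixture of two normal populations can already have a different limit spectrum [4].

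We ask what the normal evaluation is worth when nothing is known about the population except its covariance matrix $\Sigma$. *For which spectral functions is the normal value a guaranteed bound?* We answer this for the trace of any continuous function $f$ of at most polynomial growth.

The closest one-sided results concern whitened data. Mourtada [5] proved that the minimax risk of least squares is at least $n/(N-n+1)$ times the noise variance for every distribution of predictors; the normal value is $n/(N-n-1)$. For $\Sigma=I$ he also bounded the trace of the resolvent from below by its Marchenko–Pastur value, up to a small correction [6]. Tropp [7] compares extreme eigenvalues with those of a Gaussian matrix model, which depends on fourth moments of the population. We shall see that the resolvent bound does not extend to general $\Sigma$.

In Section 1 we prove the bounds. If $f$ is a Thorin–Bernstein function, such as $\log(1+tu)$ or $\sqrt u$, then

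$$\mathbf E\operatorname{tr}f(C)\le\mathbf E\operatorname{tr}f(S^\circ)\tag{0.1}$$

for all $n$, $N$ and all populations with finite second moments. Here $C$ is the sample covariance matrix, and $S^\circ$ is its normal counterpart with known mean. Thus one additional degree of freedom covers every departure from normality. If $-f'$ is merely operator monotone, the analogous bound for samples with known mean holds with a remainder $O(1)$ when $\|\Sigma\|$ and $n/N$ are bounded. The proof of (0.1) combines Wilks's formula for the mean determinant [8], [9] with a device from the theory of fading channels [10], [11].

In Section 2 we prove that there are no other such functions. Inequality (0.1) characterizes the Thorin–Bernstein functions. For each fixed limit of $n/N$, the asymptotic bound for all bounded $\Sigma$ characterizes the functions with operator monotone $-f'$. In particular, no bounded non-constant $f$ admits a one-sided normal bound. The second class is known from deterministic trace inequalities [12], [13]; to our knowledge, neither characterization has appeared before.

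In Section 3 we determine by how much a population can exceed the normal value. For bounded $\|\Sigma\|$, $n/N$ and $t$, we find the supremum of the mean log-determinant over all centered populations with covariance $\Sigma$. This quantity is in general of order $n$, and we find it to within $O(N^{-1/2})$. To this accuracy it is attained by independent signs along the principal axes of $\Sigma$. Second-order corrections are known for populations with independent components (see [14]). The new point is an upper bound that assumes neither independence nor any moment beyond the second.

We use the following notation. A population is a probability law $P$ on $\mathbb R^n$ with finite second moments, $\Sigma=\operatorname{cov}(x,x)$, and $x_1,\dots,x_N$ is an independent sample with mean $\bar x$. As in [1],

$$C=N^{-1}\sum_{m=1}^N(x_m-\bar x)(x_m-\bar x)^T,\qquad S=N^{-1}\sum_{m=1}^Nx_mx_m^T .$$

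In statements about $S$ we assume $\mathbf Ex=0$. The superscript $\circ$ refers to the normal population $P^\circ=\mathbf N(0,\Sigma)$ with the same $n$, $N$ and $\Sigma$. We put

$$L_t(P)=\mathbf E\log\det(I+tS),\qquad L_t^\circ=L_t(P^\circ).$$

Matrix norms are spectral, and $A[J]$ is the principal submatrix of $A$ with index set $J$. We consider three classes of functions on $[0,\infty)$.

- The class $\mathfrak F$ consists of the continuous functions of at most polynomial growth.
- The class $\mathfrak M$ consists of the continuous functions that are continuously differentiable on $(0,\infty)$, with $-f'$ operator monotone there.
- The class $\mathfrak T$ consists of the Thorin–Bernstein functions [16, Chapter 8], with an arbitrary constant term:

$$f(u)=a_0+a_1u+\int\log(1+tu)\,d\eta(t),\qquad a_1\ge0 .\tag{0.2}$$

Here $\eta$ is a non-negative measure on $(0,\infty)$ with $\int\log(1+t)\,d\eta<\infty$.

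## 1. The normal value as an upper bound

We use two forms of Loewner's theorem [15, Chapter V]. First, a $C^1$ function $g$ on $(0,\infty)$ is operator monotone if and only if all its matrices of divided differences $\big(g[\lambda_i,\lambda_j]\big)$ are non-negative definite; here $g[\lambda,\lambda]=g'(\lambda)$. Second, this holds if and only if

$$g(u)=\alpha+\beta u+\int_{[0,\infty)}\Big(\frac{\lambda}{1+\lambda^2}-\frac1{\lambda+u}\Big)\,d\mu(\lambda),$$

where $\beta\ge0$, $\mu\ge0$ and $\int(1+\lambda^2)^{-1}d\mu<\infty$. In particular, such a function is concave.

**Lemma 1.1.**

1° *A function $f$ belongs to $\mathfrak M$ if and only if*

$$f(u)=a_0+a_1u-a_2u^2+\int\big[\log(1+tu)-tu\operatorname{ind}(t\le1)\big]\,d\eta(t),\tag{1.1}$$

*where $a_2\ge0$, $\eta\ge0$ and $\int_{t\le1}t^2d\eta+\int_{t>1}\log(1+t)\,d\eta<\infty$.*

2° *The class $\mathfrak T$ consists of those functions in $\mathfrak M$ that are bounded below. Every bounded function in $\mathfrak M$ is constant.*

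*Proof.* The substitution $t=1/\lambda$ in the representation of $-f'$ gives

$$f'(u)=a_1-2a_2u+\frac{\mu\{0\}}u+\int\Big[\frac t{1+tu}-t\operatorname{ind}(t\le1)\Big]\,d\eta(t),$$

with $\int\min(t^2,1)\,d\eta<\infty$. The function $f$ has a finite limit at $0$ exactly when $\mu\{0\}=0$ and $\int_{t>1}\log(1+t)\,d\eta<\infty$. This proves 1°.

Functions in $\mathfrak M$ are concave, so those bounded below are non-decreasing. Letting $u\to\infty$ in $f'(u)\ge0$ gives $a_2=0$ and $\int_{t\le1}t\,d\eta\le a_1$. Hence $f$ has the form (0.2). Conversely, (0.2) is a special case of (1.1) and is bounded below. It is bounded above only if $a_1=0$ and $\eta=0$. ∎

Put $V_N=NS$ and $W_N=NC$, where the subscript shows the sample size, and let $V_0=0$.

**Lemma 1.2.** *For every non-random positive definite $A$ and every $N\ge0$,*

$$\log\mathbf E\det(A+W_{N+1})\le\mathbf E\log\det(A+V^\circ_{N+1}).$$

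*If $\mathbf Ex=0$, the same holds with $V_N$ in place of $W_{N+1}$.*

*Proof.* Replacing $x$ by $A^{-1/2}x$, we may take $A=I$. Write $(N)_k=N(N-1)\cdots(N-k+1)$. For independent copies $u_m$ of a vector $u\in\mathbb R^k$, expanding the determinants gives $\mathbf E\det(u_1,\dots,u_k)^2=k!\det\mathbf Euu^T$. By the Cauchy–Binet formula,

$$\mathbf E\det\sum_{m=1}^Nu_mu_m^T=(N)_k\det\mathbf Euu^T .$$

Let $|J|=k$, and let $x_J$ be the corresponding subvector of $x$. If $\mathbf Ex=0$, the choice $u=x_J$ gives $\mathbf E\det V_N[J]=(N)_k\det\Sigma[J]$. For $N+1$ copies of $u=(1,x_J)$, the determinant on the left equals $(N+1)\det W_{N+1}[J]$. Hence also

$$\mathbf E\det W_{N+1}[J]=(N)_k\det\Sigma[J]=:D_J .$$

Since $\det(I+B)=\sum_J\det B[J]$, the left-hand side in the lemma is $\log\sum_JD_J$ in both cases.

Suppose $D_J>0$. By Bartlett's decomposition, $\det V^\circ_{N+1}[J]$ is distributed as $\det\Sigma[J]$ times a product of $\chi^2$ variables with $N+1,\dots,N+2-k$ degrees of freedom. The function $(\log\Gamma)'$ is concave, so

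$$\log z=\int_z^{z+1}(\log\Gamma)'\le(\log\Gamma)'(z+1/2).$$

Therefore $\mathbf E\log\chi_j^2=\log2+(\log\Gamma)'(j/2)\ge\log(j-1)$ for $j\ge2$. It follows that $\ell_J=\log\det V^\circ_{N+1}[J]$ satisfies $\mathbf E\ell_J\ge\log D_J$. The logarithm of a sum of exponentials is convex, so

$$\mathbf E\log\det(I+V^\circ_{N+1})\ge\mathbf E\log\sum_{D_J>0}e^{\ell_J}\ge\log\sum_{D_J>0}e^{\mathbf E\ell_J}\ge\log\sum_JD_J .\qquad∎$$

**Theorem 1.1.** *If $f\in\mathfrak T$, then* (0.1) *holds for all $n,N\ge1$ and every population.*

*More generally, let $C_1,\dots,C_k$ be computed from independent samples of arbitrary sizes from $k$ populations. Then for every non-random $A\ge0$ and all $t_1,\dots,t_k\ge0$,*

$$\mathbf E\operatorname{tr}f\Big(A+\sum_it_iC_i\Big)\le\mathbf E\operatorname{tr}f\Big(A+\sum_it_iS_i^\circ\Big).$$

*Proof.* For $f(u)=\log(1+tu)$, replace the $C_i$ by the $S_i^\circ$ one at a time. At each step, condition on the other samples and apply Jensen's inequality and Lemma 1.2 to suitably rescaled observations. For $f(u)=u$, use $\mathbf EC=(1-N^{-1})\Sigma$. It remains to integrate in (0.2). ∎

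This covers, for example, the pooled covariance matrix of discriminant analysis, even when the two covariance matrices differ.

**Lemma 1.3.** *For $t\ge0$,*

$$-\frac{t^2n^2\nu}{2N}\le L_t(P)-L_t^\circ\le\min\Big\{\frac{t^2\operatorname{tr}\Sigma^2}N,\ \log\Big(1+\frac{t\operatorname{tr}\Sigma}N\Big)\Big\}.$$

*Proof.* By Lemma 1.2, $L_t(P)\le\mathbf E\log\det(I+tV^\circ_{N+1}/N)$. The last normal observation adds at most $\log(1+t\operatorname{tr}\Sigma/N)$ to the right-hand side. This gives the second upper bound.

For the other two bounds, replace the observations by normal ones, one at a time. The observation being replaced contributes $\log(1+w)$, where $w=tx^THx/N$ and the matrix $0\le H\le I$ is independent of $x$. Given $H$, the mean of $w$ is the same for both populations. Since $-1\le(\log(1+w))''\le0$ for $w\ge0$, we have, conditionally on $H$,

$$0\le\log(1+\mathbf Ew)-\mathbf E\log(1+w)\le\tfrac12\operatorname{var}w .$$

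The variance is at most $2t^2N^{-2}\operatorname{tr}\Sigma^2$ under $P^\circ$, and at most $t^2n^2\nu/N^2$ under $P$. Summing over the $N$ steps completes the proof. ∎

Thus the parameter $\nu$ is needed for only one of the two inequalities.

**Theorem 1.2.** *Let $f\in\mathfrak M$ have the representation* (1.1). *For all $n$, $N$ and every centered population,*

$$\mathbf E\operatorname{tr}f(S)\le\mathbf E\operatorname{tr}f(S^\circ)+\omega,$$

*where*

$$\omega=\Big(2a_2+\int_{t\le1}t^2d\eta\Big)\frac{\operatorname{tr}\Sigma^2}N+\int_{t>1}\log\Big(1+\frac{t\operatorname{tr}\Sigma}N\Big)d\eta .$$

*In particular, $\omega=O(1)$ when $\|\Sigma\|$ and $n/N$ are bounded.*

*Proof.* The left-hand side is well defined, possibly equal to $-\infty$, because $f$ is concave. The linear terms have the same mean for both populations. Next,

$$\mathbf E\operatorname{tr}S^2=(1-N^{-1})\operatorname{tr}\Sigma^2+N^{-1}\mathbf E|x|^4 .$$

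Here $\mathbf E|x|^4\ge(\operatorname{tr}\Sigma)^2$, while the normal value is $(\operatorname{tr}\Sigma)^2+2\operatorname{tr}\Sigma^2$. This accounts for the term with $a_2$. The integrand in (1.1) has constant sign on each of the ranges $t\le1$ and $t>1$. We may therefore interchange the integral and the expectation, and apply the two upper bounds of Lemma 1.3 on these ranges respectively. ∎

## 2. Description of all functions admitting a one-sided normalization

We test $f$ on populations in which a single random sign raises some variances and lowers others. When many coordinates share this sign, the leading deviation from the normal value is the quadratic form of a Loewner matrix. In this section $K$ denotes constants that do not depend on the dimension, the sample size, or the parameter $\varepsilon$ introduced below.

**Lemma 2.1.** *Let $g\in\mathfrak F$ be infinitely differentiable on $(0,\infty)$, and let $0<\alpha\le\beta$. There are $K$ and $q\ge3$ with the following property. For every diagonal $l\times l$ matrix $\Lambda$ with diagonal entries $\lambda_i\in[\alpha,\beta]$, and every symmetric $\Delta$ with $\Lambda+\Delta\ge0$,*

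$$\Big|\operatorname{tr}g(\Lambda+\Delta)-\operatorname{tr}g(\Lambda)-\sum_ig'(\lambda_i)\Delta_{ii}-\frac12\sum_{i,j}g'[\lambda_i,\lambda_j]\Delta_{ij}^2\Big|\le Kl\big(\|\Delta\|^3+\|\Delta\|^q\big).$$

*Proof.* If $\|\Delta\|>\alpha/2$, estimate the four terms separately, using the growth of $g$ and $\sum\Delta_{ij}^2\le l\|\Delta\|^2$.

Otherwise, replace $g$ by a function $\varphi\in C_c^\infty(\mathbb R)$ equal to $g$ near $[\alpha/2,\beta+\alpha/2]$. The two sums are the first two derivatives of $\operatorname{tr}\varphi(\Lambda+\tau\Delta)$ at $\tau=0$, by the Daleckii–Krein formula [15, Chapter V]. By Duhamel's formula, the third derivative of $e^{i\xi(\Lambda+\tau\Delta)}$ in $\tau$ has norm at most $|\xi|^3\|\Delta\|^3$. Fourier inversion bounds the third derivative of the trace by $Kl\|\Delta\|^3$. ∎

**Test populations.** Fix $y>0$ and sample sizes $N=N(n)$ with $n/N\to y$. Choose pairs $(\lambda_a,d_a)$, $a=1,\dots,p$, with $\lambda_a>0$ and $|d_a|\le\lambda_a$. For $0<\varepsilon<\min(y,1)$, put $k=\lfloor\varepsilon N/p\rfloor$ and $l=pk$. Then $1\le l\le n$ for large $n$. Repeat each pair $k$ times to obtain $(\lambda_i,d_i)$, $i=1,\dots,l$, and set

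$$x^{(i)}=\sqrt{\lambda_i+\xi d_i}\;z_i\quad(i\le l),\qquad x^{(i)}=0\quad(i>l).\tag{2.1}$$

Here $x^{(i)}$ are the coordinates of $x$, the $z_i$ are independent standard normal variables, and $\xi$ is an independent symmetric sign. Let $B$ denote either $S$ or $C$.

**Lemma 2.2.** *For $g$ as in Lemma 2.1 and the populations* (2.1),

$$\limsup_{n\to\infty}\Big|\frac{\mathbf E\operatorname{tr}g(B)-\mathbf E\operatorname{tr}g(S^\circ)}l-\frac{\varepsilon Q}{2p^2}\Big|\le K\varepsilon^{3/2},\qquad Q=\sum_{a,b=1}^pg'[\lambda_a,\lambda_b]\,d_ad_b .$$

*Proof.* The zero coordinates contribute equally to both traces, so we discard them. Put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_l)$.

The vector $\Lambda^{-1/2}x$ is isotropic and sub-Gaussian with an absolute constant. By [17, Theorem 4.6.1], with probability at least $1-2e^{-u^2}$ all singular values of the corresponding $N\times l$ data matrix lie within $K(\sqrt l+u)$ of $\sqrt N$. Also, given the signs, $\sqrt N\bar x$ is normal with covariance at most $2\Lambda$. Hence for every fixed $q\ge1$,

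$$\mathbf E\|S-\Lambda\|^q+\mathbf E\|S^\circ-\Lambda\|^q+\mathbf E|\bar x|^{2q}\le K\varepsilon^{q/2}.\tag{2.2}$$

Since $C=S-\bar x\bar x^T$, the mean remainder in Lemma 2.1 is at most $Kl\varepsilon^{3/2}$ for each of $S$, $C$ and $S^\circ$.

For $\Delta=S-\Lambda$ we have $\mathbf E\Delta=0$ and $\mathbf E\Delta_{ij}^2=N^{-1}\operatorname{var}(x^{(i)}x^{(j)})$. By (2.1), this variance exceeds its normal value by $d_id_j$ if $i\ne j$, and by $3d_i^2$ if $i=j$. So the means of the quadratic terms for $S$ and $S^\circ$ differ by $k^2Q/(2N)+O(1)$. Moreover, $k^2/(2Nl)\to\varepsilon/(2p^2)$.

Passing from $S$ to $C$ changes the linear and quadratic terms by at most

$$K\big(|\bar x|^2+\sqrt l\,\|\Delta\|\,|\bar x|^2+|\bar x|^4\big).$$

By (2.2), the mean of this expression is $o(l)$. ∎

**Theorem 2.1.** *Let $f\in\mathfrak F$ not belong to $\mathfrak M$, let $y>0$, and let $B$ denote either $S$ or $C$. There is a sequence of populations and sample sizes such that*

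(A) *each population is an equal mixture of two centered normal laws;*

(B) *the moments $M$ are bounded, and all eigenvalues of $\Sigma$ lie in a fixed segment $[c_1,c_2]$ with $c_1>0$;*

(C) *$n/N\to y$;*

*and*

$$\limsup_{n\to\infty}n^{-1}\big[\mathbf E\operatorname{tr}f(B)-\mathbf E\operatorname{tr}f(S^\circ)\big]>0 .\tag{2.3}$$

*Proof.* Let $\kappa_j$ be smooth probability densities supported in $[1/2,2]$, with supports shrinking to the point $1$. Put

$$g_j(u)=\int f(\sigma u)\kappa_j(\sigma)\,d\sigma .$$

These functions belong to $\mathfrak F$, are smooth on $(0,\infty)$, and converge to $f$ locally uniformly.

Suppose that all $g_j$ belong to $\mathfrak M$. They are then concave, so their derivatives are locally uniformly bounded on $(0,\infty)$. The functions $-g_j'$ are also concave, hence locally equicontinuous. A subsequence converges locally uniformly to an operator monotone function, which must be $-f'$. This contradicts $f\notin\mathfrak M$.

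So some $g=g_j$ is not in $\mathfrak M$. By Loewner's theorem, $Q>0$ for some $\lambda_a$ and $d_a$, and by homogeneity we may assume $|d_a|\le\lambda_a$. Fix $\varepsilon$ so small that $\varepsilon Q/(2p^2)>K\varepsilon^{3/2}$ in Lemma 2.2. Since $l/n\to\varepsilon/y$, inequality (2.3) holds for $g$ and the populations (2.1).

By (2.2), the quantities $n^{-1}[\mathbf E\operatorname{tr}f(\sigma B)-\mathbf E\operatorname{tr}f(\sigma S^\circ)]$ are bounded uniformly in $n$ and $\sigma\in[1/2,2]$. By Fatou's lemma, their upper limit is positive for some $\sigma$. Thus (2.3) holds for $f$ and the observations $\sqrt\sigma\,x$.

Finally, replace the zero coordinates in both populations by independent $\mathbf N(0,\rho^2)$ variables. By Weyl's inequality, the square roots of the ordered eigenvalues of $B$ and $S^\circ$ move by at most $\rho$ times a random variable whose moments are bounded in $n$. Since $f\in\mathfrak F$, the change in the normed mean traces tends to zero with $\rho$, uniformly in $n$. So (2.3) persists for a small fixed $\rho>0$. Conditions (A)–(C) now hold, with $M\le12c_2^2$. ∎

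Theorems 1.2 and 2.1 together show that, for each $y>0$, the class $\mathfrak M$ is exactly the set of $f\in\mathfrak F$ for which the normal value of $n^{-1}\mathbf E\operatorname{tr}f(S)$ is an asymptotic upper bound over all centered populations with bounded $\|\Sigma\|$. The exact inequality has a similar converse.

**Theorem 2.2.** *Let $f\in\mathfrak F$. Suppose that* (0.1) *holds for all $n$ and $N$ and for all equal mixtures of two, possibly coinciding, centered normal laws. Then $f\in\mathfrak T$, and hence* (0.1) *holds for every population.*

*Proof.* By Theorem 2.1 with $B=C$, we have $f\in\mathfrak M$. Take $n=1$, any $N$, and the population $\mathbf N(0,\sigma^2)$, so that $S^\circ=C+\bar x^2$. By (0.1) and the concavity of $f$,

$$0\le\mathbf E\big[f(C+\bar x^2)-f(C)\big]\le\mathbf Ef(\bar x^2)-f(0)\le f(\sigma^2/N)-f(0).$$

Thus $f$ is bounded below, and Lemma 1.1 gives $f\in\mathfrak T$. ∎

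**Example 1.** Consider $n^{-1}\mathbf E\operatorname{tr}S^p$ under i.d.a. with bounded $\|\Sigma\|$. The normal value is an asymptotic upper bound for $0<p\le1$ and an asymptotic lower bound for $1\le p\le2$. For $p>2$ it is neither. It is also an asymptotic upper bound for the entropy $-n^{-1}\mathbf E\operatorname{tr}S\log S$.

**Example 2.** If $f$ is continuous, bounded and non-constant, then neither $f$ nor $-f$ belongs to $\mathfrak M$. In particular, the basic function of [1],

$$h(t)=n^{-1}\mathbf E\operatorname{tr}(I+tS)^{-1},$$

can deviate from its normal value in either direction, for every $t>0$ and $y>0$. Nevertheless, its integral

$$\int_0^t\big(1-h(\tau)\big)\,\frac{d\tau}\tau=n^{-1}L_t(P)$$

obeys the one-sided bound of Lemma 1.3.

This has a meaning for regression with random predictors. Take unit normal noise and coefficients drawn from $\mathbf N(0,tN^{-1}I)$. The information about the coefficients in the sample is $L_t(P)/2$, and the Bayes quadratic risk of their estimation is $t(n/N)h(t)$. For bounded $\|\Sigma\|$ and $t$, non-normal predictors cannot increase the information per coefficient in the limit. They can, however, strictly reduce the limit risk.

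## 3. The greatest possible gain over the normal population

Let $\lambda_i$ and $e_i$ be the eigenvalues and orthonormal eigenvectors of $\Sigma$. The *sign population* $P^*$ is the law of $\sum_i\sqrt{\lambda_i}\,\xi_ie_i$, where the $\xi_i$ are independent symmetric signs. Let $s=s(t)$ be the unique root in $(0,1]$ of the canonical equation, and define $R$ and $\theta$ by

$$s=1-N^{-1}\operatorname{tr}(I-R),\qquad R=(I+ts\Sigma)^{-1},\qquad\theta(t)=N^{-1}\operatorname{tr}(I-R)^2 .\tag{3.1}$$

**Theorem 3.1.** *Suppose that $\|\Sigma\|\le K$, $n/N\le K$ and $0<t\le K$. There is a constant $c$, depending only on $K$, such that*

1° *for every centered population $P$ with covariance matrix $\Sigma$,*

$$L_t(P)\le L_t^\circ+\theta(t)-\frac{t^2s^2}{8N}\Big(\mathbf E\big|x^TRx-\operatorname{tr}\Sigma R\big|\Big)^2+\frac c{\sqrt N};$$

2° *$\big|L_t(P^*)-L_t^\circ-\theta(t)\big|\le c/\sqrt N$.*

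The proof needs three lemmas. After rescaling and rotating $x$, we may assume that $t=1$ and $\Sigma=\operatorname{diag}(\lambda_i)$. We may also assume $N\ge2$, and we write $L=L_1$. All constants in $O(\cdot)$ depend only on $K$. Put $r_i=(1+s\lambda_i)^{-1}$. Then (3.1) gives

$$1+N^{-1}\sum_i\lambda_ir_i=1/s,\qquad\theta=s^2N^{-1}\sum_i\lambda_i^2r_i^2 .\tag{3.2}$$

Throughout, $H=(I+N^{-1}\sum_{m=2}^Nx_mx_m^T)^{-1}$.

The first lemma lets us work with the resolvent of a reference population only. It is an auxiliary fact, proved by Schoenberg's power series argument in the many-point form used in [18, Section 2]. Related log-concavity statements for powers of determinants are given in [19].

**Lemma 3.1.** *Let $\phi(x)=\mathbf E\log(1+x^THx/N)$, where $x$ is fixed and $H$ is computed from a population $P_0$. Then for every population $P$,*

$$L(P)-L(P_0)\le N\int\phi\,d(P-P_0).$$

*Proof.* Put $\delta=P-P_0$, a signed measure of total mass zero. The function $L(P_0+\tau\delta)$ is a polynomial in $\tau$, and its derivative at $0$ is $N\int\phi\,d\delta$. For $0\le\tau\le1$, its second derivative is

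$$N(N-1)\,\mathbf E\iint\log\det\big(A+N^{-1}xx^T+N^{-1}x'x'^T\big)\,d\delta(x)\,d\delta(x').$$

Here $A=I+N^{-1}\sum_{m=3}^Nx_mx_m^T$ is computed from $P_0+\tau\delta$.

Put $q(x)=x^TA^{-1}x/N$ and $v(x)=[N(1+q(x))]^{-1/2}A^{-1/2}x$. The integrand equals

$$\log\det A+\log(1+q(x))+\log(1+q(x'))+\log\big(1-(v(x)^Tv(x'))^2\big).$$

The first three terms integrate to zero. The last integrates to

$$-\sum_{j\ge1}\frac1j\Big|\int v(x)^{\otimes2j}\,d\delta(x)\Big|^2\le0 .$$

Termwise integration is legitimate, because the series is dominated by $-\log(1-|v(x)|^2)=\log(1+q(x))$. So the polynomial lies below its tangent at $0$ on $[0,1]$. ∎

We use two standard moment inequalities, for $q\le4$. If $z$ has independent standard normal or symmetric sign coordinates, then

$$\mathbf E|z^TAz-\operatorname{tr}A|^q\le c_q(\operatorname{tr}AA^T)^{q/2}\tag{3.3}$$

by the Hanson–Wright inequality [17, Chapter 6]. An $\ell$-Lipschitz function of a standard normal vector has absolute central moments at most $c_q\ell^q$ [17, Chapter 5].

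**Lemma 3.2.** *For both $P^\circ$ and $P^*$, we have $\mathbf E(H_{ii}-r_i)^2=O(N^{-1})$.*

*Proof.* Write $H=(I+Y^TY)^{-1}$ with $Y=N^{-1/2}Z\Sigma^{1/2}$. Here $Z$ is an $(N-1)\times n$ matrix of independent normal variables or signs. Put $G=(I+YY^T)^{-1}$ and $\bar s=N^{-1}\mathbf E\operatorname{tr}G$.

For a set $J$ of one or two indices, let $Z_J$ consist of the columns of $Z$ with indices in $J$. Let $G_J$ be defined like $G$, with those columns of $Y$ removed. Then $G_J$ is independent of $Z_J$. By interlacing, $\operatorname{tr}G_J$ and $\operatorname{tr}G_J^2$ differ from $\operatorname{tr}G$ and $\operatorname{tr}G^2$ by at most $2$. The Schur complement formula gives

$$H[J]=\Big(I+\Sigma[J]^{1/2}\big((\bar s+\zeta)I+\Xi\big)\Sigma[J]^{1/2}\Big)^{-1},\tag{3.4}$$

where

$$\zeta=N^{-1}\operatorname{tr}G_J-\bar s,\qquad\Xi=N^{-1}\big(Z_J^TG_JZ_J-(\operatorname{tr}G_J)I\big).$$

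We have $\mathbf E\Xi=0$, and $\mathbf E\|\Xi\|^4=O(N^{-2})$ by (3.3). Changing one column of $Z$ changes $\operatorname{tr}G$ by at most $2$. The Efron–Stein inequality therefore gives $\mathbf E\zeta^2=O(N^{-1})$.

Taking $J=\{i\}$, we see that $H_{ii}$ differs from $\bar r_i=(1+\bar s\lambda_i)^{-1}$ by $O(N^{-1/2})$ in $L^2$. Since $\operatorname{tr}H-n=\operatorname{tr}G-(N-1)$,

$$\bar s+N^{-1}\sum_i(1-\mathbf EH_{ii})=1-N^{-1}.\tag{3.5}$$

The function $u+N^{-1}\sum_iu\lambda_i/(1+u\lambda_i)$ has derivative at least $1$ for $u\ge0$, and it equals $1$ at $u=s$. By (3.5), it equals $1+O(N^{-1/2})$ at $u=\bar s$. Hence $\bar s=s+O(N^{-1/2})$, which proves the lemma. ∎

For the normal population we need the variance of $x^THx$, uniformly in $x$. Its limit form is familiar from [20]. What matters here is that its principal part is the square of a quadratic form.

**Lemma 3.3.** *For $P^\circ$, the matrix $\mathbf EH$ is diagonal, and $\mathbf EH_{ii}=r_i+O(N^{-1})$. Put $b_i=\lambda_ir_i^2$ and $\beta=N^{-1}\mathbf E\operatorname{tr}G^2\le1$. For every fixed vector $x$,*

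$$\operatorname{var}(x^THx)=\frac{2\beta}N\Big(\sum_ib_i(x^{(i)})^2\Big)^2+O\big(N^{-3/2}|x|^4\big),$$

$$\mathbf E\big|x^T(H-\mathbf EH)x\big|^3=O\big(N^{-3/2}|x|^6\big).$$

*Proof.* For a unit vector $e$, the gradients of $e^THe$ and $\operatorname{tr}G$ with respect to $Y$ are $-2YHee^TH$ and $-2G^2Y$. Their Frobenius norms are at most $1$ and $\sqrt N$. As functions of $Z$, these quantities therefore have Lipschitz constants $O(N^{-1/2})$ and $O(1)$. This proves the last assertion and shows that $\mathbf E\zeta^4=O(N^{-4})$.

Applying the resolvent identity twice in (3.4), we obtain for $i,j\in J$

$$H_{ij}=\bar r_i\delta_{ij}-\bar r_i\bar r_j\sqrt{\lambda_i\lambda_j}\;\Xi_{ij}+O_{L^2}(N^{-1}).$$

Thus $\mathbf EH_{ii}=\bar r_i+O(N^{-1})$, and (3.5) now gives $\bar s=s+O(N^{-1})$. Consequently $\mathbf EH_{ii}=r_i+O(N^{-1})$, and

$$H_{ij}-\mathbf EH_{ij}=-\sqrt{b_ib_j}\;\Xi_{ij}+O_{L^2}(N^{-1}).$$

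For $i\ne j$, conditioning on $G_J$ gives

$$\mathbf E\,\Xi_{ij}^2=\frac\beta N+O(N^{-2}),\qquad\mathbf E\,\Xi_{ii}^2=\frac{2\beta}N+O(N^{-2}),\qquad\mathbf E\,\Xi_{ii}\Xi_{jj}=0 .$$

Hence, up to errors $O(N^{-3/2})$, we have $\operatorname{var}H_{ij}=\beta b_ib_j/N$, $\operatorname{var}H_{ii}=2\beta b_i^2/N$ and $\operatorname{cov}(H_{ii},H_{jj})=0$.

The law of $H$ is invariant under conjugation by diagonal sign matrices. So $\mathbf EH$ is diagonal, and each $H_{ij}$ with $i<j$ is uncorrelated with all other entries on or above the diagonal. Summing the covariances gives the variance formula. ∎

*Proof of Theorem 3.1.* First take $P_0=P^\circ$ in Lemma 3.1. For fixed $x$, put

$$w(x)=\frac{x^THx}N,\qquad\bar w(x)=\mathbf Ew(x),\qquad b(x)=\frac{\sqrt\beta}N\sum_ib_i(x^{(i)})^2,\qquad\psi(x)=\frac{b(x)}{1+\bar w(x)} .$$

Since $H_{ii}\ge1/(H^{-1})_{ii}$, Jensen's inequality gives $\mathbf EH_{ii}\ge(1+\lambda_i)^{-1}$. Hence $|x|^2/N=O(\bar w(x))$, and $\psi(x)=O(1)$ uniformly in $x$.

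By Lemma 3.3, the centered variable $u=(w-\bar w)/(1+\bar w)$ satisfies

$$\mathbf Eu^2=2\psi^2/N+O(N^{-3/2}),\qquad\mathbf E|u|^3=O(N^{-3/2}).$$

For all $u>-1$ we have $\log(1+u)\le u-u^2/2+u^3/3$. Therefore, uniformly over all $x\in\mathbb R^n$,

$$\phi(x)\le\log(1+\bar w(x))-\psi(x)^2/N+O(N^{-3/2}).\tag{3.6}$$

It is this uniformity that removes the need for higher moments.

*The integral with respect to $P$.* The functions $\bar w$ and $b$ are quadratic forms. Hence the numbers

$$\mu=\int\bar w\,dP,\qquad\psi_0=(1+\mu)^{-1}\int b\,dP$$

are the same for $P$ and $P^\circ$. By (3.2) and Lemma 3.3, $1+\mu=1/s+O(N^{-1})$.

Put $U=(1+\bar w)/(1+\mu)$ and $\alpha=\int|U-1|\,dP$. Then $U$ is a probability density with respect to $P$, and Pinsker's inequality gives $\int\log U\,dP\le-\alpha^2/2$. Also $\int\psi U\,dP=\psi_0$. Since $\psi$ is bounded, $\int\psi\,dP=\psi_0+O(\alpha)$, and so $\int\psi^2dP\ge\psi_0^2-O(\alpha)$. We integrate (3.6) and use $O(\alpha/N)\le\alpha^2/4+O(N^{-2})$ to obtain

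$$\int\phi\,dP\le\log(1+\mu)-\frac{\psi_0^2}N-\frac{\alpha^2}4+O(N^{-3/2}).\tag{3.7}$$

By Lemma 3.3, $\alpha=\alpha_0+O(N^{-1})$, where $\alpha_0=sN^{-1}\mathbf E|x^TRx-\operatorname{tr}\Sigma R|$. Thus $\alpha^2\ge\alpha_0^2/2-O(N^{-2})$.

*The integral with respect to $P^\circ$.* If a random variable $w\ge0$ has mean $\mu$, Taylor's formula gives

$$\mathbf E\log(1+w)=\log(1+\mu)-\frac{\operatorname{var}w}{2(1+\mu)^2}+O\big(\mathbf E|w-\mu|^3\big).\tag{3.8}$$

Let $x\sim P^\circ$ be independent of $H$, and take $w=w(x)$. Write $w-\mu=(w-\bar w)+(\bar w-\mu)$. Lemma 3.3 and (3.3) show that $\mathbf E|w-\mu|^3=O(N^{-3/2})$. Since $\operatorname{var}b(x)=O(N^{-1})$, they also give

$$\operatorname{var}w=\mathbf E\operatorname{var}(w\mid x)+\operatorname{var}\bar w(x)=\frac2N\big(\mathbf Eb(x)\big)^2+\frac2{N^2}\sum_i\lambda_i^2r_i^2+O(N^{-3/2}).$$

By (3.2) and (3.8),

$$\int\phi\,dP^\circ=\log(1+\mu)-\frac{\psi_0^2}N-\frac\theta N+O(N^{-3/2}).\tag{3.9}$$

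Subtract (3.9) from (3.7) and apply Lemma 3.1. This gives

$$L(P)-L(P^\circ)\le\theta-N\alpha_0^2/8+O(N^{-1/2}),$$

which is statement 1°.

*The sign population.* Now take $P_0=P^*$, so that $H$ and $\phi$ are computed from the sign population, and condition on $H$. Under both $x\sim P^*$ and $x\sim P^\circ$, the variable $w=x^THx/N$ has mean $\mu_H=N^{-1}\sum_i\lambda_iH_{ii}$. By (3.3), its third absolute central moment is $O(N^{-3/2})$ in both cases. Its variance under $P^\circ$ exceeds that under $P^*$ by $2N^{-2}\sum_i\lambda_i^2H_{ii}^2$. By (3.8), Lemma 3.2 and (3.2),

$$\int\phi\,d(P^*-P^\circ)=\frac1{N^2}\,\mathbf E\,\frac{\sum_i\lambda_i^2H_{ii}^2}{(1+\mu_H)^2}+O(N^{-3/2})=\frac\theta N+O(N^{-3/2}).$$

Lemma 3.1 with $P=P^\circ$ gives $L(P^*)\ge L(P^\circ)+\theta-O(N^{-1/2})$. The opposite inequality follows from 1°. ∎

**Remark.** The population $P^*$ does not depend on $t$. Let $\|\Sigma\|\le K$ and $n/N\le K$, and let $f$ have the form (0.2) with a fixed finite measure $\eta$ on $(0,K]$. Integration in $t$ gives

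$$\sup_P\mathbf E\operatorname{tr}f(S)=\mathbf E\operatorname{tr}f(S^\circ)+\int\theta(t)\,d\eta(t)+O(N^{-1/2}),$$

where the supremum is over centered populations with covariance $\Sigma$. The sign population attains it to the stated accuracy, for all such $f$ at once. By 1°, any population that comes within $o(1)$ of the supremum of $L_t$ for a fixed $t$ must satisfy $\mathbf E|x^TRx-\operatorname{tr}\Sigma R|=o(\sqrt N)$.

**Example.** By (3.9), the last normal observation contributes $-\log s+O(N^{-1})$ to $L_t^\circ$. On the other hand, (3.1) gives $\theta\le1-s\le-\log s$, in agreement with Lemma 1.2.

Let $\Sigma=I$ and $n/N=y<1$. Then $\theta=(1-s)^2/y$, and $s\to1-y$ as $t\to\infty$. The ratio $\theta/(-\log s)$ therefore tends to $y/(-\log(1-y))$, which is arbitrarily close to $1$ for small $y$. So the additional observation in Lemma 1.2 cannot be replaced by one that is included with a fixed probability less than $1$.

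## Discussion

The normalization principle consists of two inequalities that need different assumptions. For functions in $\mathfrak M$, the upper bound follows from the covariance matrix alone, and restricted dependence is needed only for the lower bound. For a function in $\mathfrak F$ with neither $f$ nor $-f$ in $\mathfrak M$, mixtures of two normal laws with bounded $M$ violate both bounds. This includes the trace of the resolvent. For the regularized log-determinant, the normal population is optimal in the leading order but not in the next one, where the sign population gains $\theta(t)$ and no population gains more.

The characterizations concern bounds valid for all covariance matrices. We have not determined the class of admissible functions for a single prescribed $\Sigma$, which can be larger, as the case $\Sigma=I$ shows [6]. Theorem 3.1 is proved for the matrix $S$ and bounded $t$. It does not give the exact maximizer at finite $n$ and $N$, nor the sharp second-order term for functions such as $\sqrt u$.
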